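\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{\textbf{\Large The Friedrichs Number and the Optimal Rate\\ for the Method of Random Projections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterates of the simultaneous projection method are the expectations of those of the random projection method, and the optimal error bound $q^k$ for the former also bounds the mean-square error of the latter. We ask for which values of the Friedrichs number of $r$ closed subspaces of a real Hilbert space the rate $q$ is optimal in this second role. We show that this happens exactly when $rq$ times the identity is a sum of $r$ orthogonal projections, that is, on the set found by Kruglyak, Rabanovich and Samo\u{\i}lenko (2002). For three subspaces, these Friedrichs numbers are $0$, $1/4$, $1/2$ and $1$. We compute the optimal rate for $r\leq 3$ and, for every $r$, when $q\geq 1-1/r$. In all the remaining cases we find its distance from $q$ within a factor of three.
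\end{abstract}

\section{Introduction}
Consider $r\geq2$ closed linear subspaces $M_1,\ldots,M_r$ of a real Hilbert space $\cH$, not all equal, and denote their intersection by $M$. The simultaneous projection method iterates the operator $T:=\frac1r\sum_{i=1}^rP_{M_i}$. The random projection method is given by
\begin{equation}\label{eq:random}
x_0:=x,\qquad x_k:=P_{M_{i_k}}(x_{k-1}),
\end{equation}
where the indices $i_k$ are independent and uniformly distributed in $\{1,\ldots,r\}$. The two are related by $\mathbb E\,x_k=T^k(x)$. Let $\cos(M_1,\ldots,M_r)\in[0,1]$ be the Friedrichs number \cite{BGM}, that is, the supremum of $\frac1{r-1}\sum_{i\neq j}\langle y_i,y_j\rangle$ over all $y_i\in M_i\cap M^\perp$ with $\sum_i\|y_i\|^2=1$. The number
\begin{equation}\label{eq:q}
q:=\frac{r-1}r\cos(M_1,\ldots,M_r)+\frac1r
\end{equation}
appears in the basic estimate for each of the two methods.

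\begin{theorem}[Reich and Zalas \cite{RZ}; see also \cite{BGM} for $k=1$]\label{th:RZ}
For all $k\geq1$, we have $\|T^k-P_M\|=q^k$.
\end{theorem}

\begin{theorem}[Strohmer and Vershynin \cite{SV}, Gower and Richt\'arik \cite{GR}]\label{th:SV}
For all $k\geq1$,
\begin{equation}\label{eq:ek}
e_k:=\sup_{\|x\|\leq1}\mathbb E\|x_k-P_M(x)\|^2\leq q^k.
\end{equation}
\end{theorem}

Theorem \ref{th:SV} was stated for linear systems in a Euclidean space, but its proof, which we recall below, works in any dimension. The \textit{mean-square rate} $\rho:=\lim_ke_k^{1/k}$ exists and, by the two theorems and Jensen's inequality, $q^{2k}\leq e_k\leq q^k$. Hence $q^2\leq\rho\leq q$.

Theorem \ref{th:RZ} leaves no room for improvement. This suggests the following question: \textit{For which values of the Friedrichs number is the same true of Theorem \ref{th:SV}?} More precisely, let $\rho_r(q)$ be the supremum of $\rho$ over all $r$-tuples of subspaces, in all real Hilbert spaces, with a given value of \eqref{eq:q}. This is the best rate which can be guaranteed from the data entering Theorem \ref{th:RZ}. When is $\rho_r(q)=q$, and how much smaller is it otherwise?

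Several related facts are known. It was observed in \cite{SV} that \eqref{eq:ek} is an equality for tight frames and for repeated orthogonal equations. In a Euclidean space with $M=\{0\}$, the rate $\rho$ is the largest eigenvalue of $\frac1r\sum_iP_{M_i}\otimes P_{M_i}$; see Agaskar, Wang and Lu \cite{AWL}, and see \cite{EB} for estimates of this eigenvalue which use finer spectral data. Suppose, in addition, that the subspaces $M_i^\perp$ are linearly independent, and put $\lambda:=r(1-q)$. Then $\lambda\leq1$ and \eqref{eq:random} is randomized block coordinate descent for a positive definite quadratic form. In this case the results of Nesterov \cite{Nesterov}, and Lu and Xiao \cite{LX}, give
\begin{equation}\label{eq:Nesterov}
\rho\leq1-\frac{2\lambda}{r(1+\lambda)}.
\end{equation}
In the opposite direction, Kim, Lee and Yun \cite[Theorem 3.4]{KLY} proved that $\rho\geq1-\lambda(2-\lambda)/r$ for hyperplanes with equiangular normals, an example also studied in \cite{LW}. An extremal problem with a prescribed Friedrichs number was considered by Feshchenko \cite{Feshchenko} for the first sweep of cyclic projections. The function $\rho_r$ itself does not seem to have been studied.

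The answer to our question involves a set which comes from representation theory. Let $\Sigma_r$ consist of all $t\in\mathbb R$ for which $tI$ is a sum of $r$ orthogonal projections on some nonzero Hilbert space. Real and complex spaces lead to the same set, as one sees by complexifying and by restricting scalars.

\begin{theorem}[Kruglyak, Rabanovich and Samo\u{\i}lenko \cite{KRS}]\label{th:KRS}
We have $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $r\geq4$, the sequence
\begin{equation}\label{eq:alpha}
\alpha_0:=0,\qquad\alpha_{n+1}:=\frac r{r-\alpha_n}
\end{equation}
increases to $\alpha_\infty:=\frac12(r-\sqrt{r^2-4r})$, and
\begin{equation}
\Sigma_r=\{\alpha_n\mid n\geq0\}\cup[\alpha_\infty,r-\alpha_\infty]\cup\{r-\alpha_n\mid n\geq0\}.
\end{equation}
\end{theorem}

Our main result is that $\rho_r(q)=q$ if and only if $rq\in\Sigma_r$; see Theorem \ref{th:dich}. The sufficiency is immediate, and the work lies in the gaps of $\Sigma_r$.

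In the last gap, where $1-\frac1r<q<1$, we compute $\rho_r(q)$ exactly; see Theorem \ref{th:exact}. This strictly improves \eqref{eq:Nesterov} and removes the assumptions of linear independence and finite dimension. A symmetry of the problem gives the exact rate in the first two gaps as well, which settles the case $r=3$.

For $r\geq4$, we show that the order of $q-\rho_r(q)$ in a gap is governed by a sum of reciprocal distances to points of $\Sigma_r$; see Theorem \ref{th:gaps}. Here our upper and lower bounds differ by a factor of three, and apart from the three gaps mentioned above the exact value remains open. Affine subspaces are treated in Corollary \ref{th:affine}.

\section{Main result}
The projections $P_{M_i}$ fix $M$ and leave $M^\perp$ invariant, so it suffices to study their restrictions $P_i$ to $M^\perp$. By a \textit{family} we mean an $r$-tuple $\cP=(P_1,\ldots,P_r)$ of orthogonal projections on a real Hilbert space, not all zero. We identify scalars with multiples of the identity and write
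\begin{equation}
\Phi(X)=\Phi_\cP(X):=\sum_{i=1}^rP_iXP_i,\qquad Q_i:=I-P_i,\qquad H:=\sum_{i=1}^rQ_i.
\end{equation}
For the above restrictions, Theorem \ref{th:RZ} and an expansion of the expectation give
\begin{equation}\label{eq:ekPhi}
\|\Phi(I)\|=\Big\|\sum_{i=1}^rP_i\Big\|=rq\qquad\text{and}\qquad e_k=r^{-k}\|\Phi^k(I)\|.
\end{equation}
If $\Gamma(X)=\sum_jB_j^*XB_j$ is a finite sum, then $\|\Gamma(X)\|\leq\|\Gamma(I)\|\|X\|$ by the Cauchy--Schwarz inequality. Thus $\|\Gamma^k\|=\|\Gamma^k(I)\|$, and the spectral radius of $\Gamma$ equals
\begin{equation}\label{eq:mu}
\mu(\Gamma):=\lim_k\|\Gamma^k(I)\|^{1/k}=\inf_k\|\Gamma^k(I)\|^{1/k}.
\end{equation}
This proves Theorem \ref{th:SV} and shows that $r\rho=\mu(\cP):=\mu(\Phi_\cP)$.

Our first example shows that, unlike the rate of the simultaneous method, $\rho$ is not determined by the Friedrichs number.

\begin{example}[Equiangular lines]\label{ex:lines}
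Let $M_i\subseteq\mathbb R^r$ be spanned by unit vectors with pairwise inner products $c\in[0,1)$. Their Gram matrix has norm $1+(r-1)c$, so the Friedrichs number is $c$. Since $P_iP_jP_i=c^2P_i$ for $i\neq j$, we have $\Phi^2(I)=(1+(r-1)c^2)\Phi(I)$. Thus $r\rho=1+(r-1)c^2$. For $r=3$ and $c=\frac14$, this gives $q=\frac12$ and $\rho=\frac38$. On the other hand, for three lines in $\mathbb R^2$ meeting at the angle $\pi/3$ we have $\Phi(I)=\frac32I$, and therefore $\rho=q=\frac12$.
\end{example}

\begin{definition}
For $t\geq1$, we define $F(t)$ and the \textit{gain} $g(t)\geq0$ by
\begin{equation}
F(t):=\sup\Big\{\mu(\cP)\mid\cP\text{ is a family with }\sum_{i=1}^rP_i\leq t\Big\},\qquad g(t):=t-F(t).
\end{equation}
\end{definition}

Clearly, $F(t)=r$ for $t\geq r$. If $\sum_iP_i\leq t<r$, then the ranges of the $P_i$ have trivial intersection. Taking a direct sum with equiangular lines makes $\|\sum_iP_i\|$ equal to $t$ without decreasing $\mu$. Consequently,
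\begin{equation}\label{eq:rhoF}
\rho_r(q)=\frac{F(rq)}r=q-\frac{g(rq)}r.
\end{equation}
This also holds for $q=1$, where $\rho=1$.

We will estimate $\mu$ by means of the following standard lemma.

\begin{lemma}\label{th:test}
Let $\cP$ be a family.
\begin{enumerate}[(i)]
\item If $X$ is positive and invertible, and $\Phi(X)\leq\nu X$, then $\|\Phi^k(I)\|\leq\|X\|\|X^{-1}\|\nu^k$. In particular, $\mu(\cP)\leq\nu$, with equality if $\Phi(X)=\nu X$.
\item If $\cP$ acts on $\mathbb R^d$, then $\Phi$ is a positive semidefinite operator on the space of $d\times d$ matrices with the trace inner product, and its largest eigenvalue is $\mu(\cP)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the estimate in (i), apply the order preserving map $\Phi^k$ to $I\leq\|X^{-1}\|X$. In (ii), each map $X\mapsto P_iXP_i$ is an orthogonal projection. The remaining assertions hold because $\mu(\cP)$ is the spectral radius of $\Phi$.
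\end{proof}

For an operator $Y$ on an orthogonal sum of $r$ spaces, let $\Delta(Y)$ denote its block diagonal part. We record two elementary inequalities.

\begin{fact}\label{th:fact}
\begin{enumerate}[(i)]
\item If $Y\geq0$, then $Y\leq r\Delta(Y)$.
\item If $S$ is positive and invertible, and $BB^*\leq S$, then $B^*S^{-1}B\leq I$. Equality holds if $B$ is a square matrix and $BB^*=S$.
\end{enumerate}
\end{fact}

\begin{proof}
Part (i) is the inequality $\|\sum_iY^{1/2}y_i\|^2\leq r\sum_i\|Y^{1/2}y_i\|^2$. In (ii), the operator $S^{-1/2}B$ is a contraction or an orthogonal matrix, respectively.
\end{proof}

The next lemma describes a symmetry of the gain. The underlying transformation of Gram operators is one of the two reflections used in \cite{KRS} for families with $\sum_iP_i=t$.

\begin{lemma}[Reflection]\label{th:reflection}
Let $t>1$ and $t^*:=t/(t-1)$. Then $g(t)=(t-1)^2g(t^*)$. In particular,
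\begin{equation}\label{eq:first}
F(t)=1+(r-1)(t-1)^2\qquad\text{for }1<t\leq\tfrac r{r-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $J=(J_1,\ldots,J_r)$ be an operator defined on an orthogonal sum of $r$ spaces, not all zero, where each $J_i$ is an isometry. Then the projections $P_i=J_iJ_i^*$ form a family $\cP$, and every family arises in this way. We have $\sum_iP_i=JJ^*$ and $J^*J=I+N$, where $\Delta(N)=0$. Put $\Gamma_N(Y):=\Delta(NYN)$. For block diagonal $Y$,
\[
\Phi(JYJ^*)=J\Delta\big((I+N)Y(I+N)\big)J^*=J\big(Y+\Gamma_N(Y)\big)J^*.
\]
Hence $\Phi^{k+1}(I)=J\big[(\mathrm{id}+\Gamma_N)^k(I)\big]J^*$. Since $\|Y\|\leq\|JYJ^*\|\leq r\|Y\|$ for positive block diagonal $Y$, we get $\mu(\cP)=\mu(\mathrm{id}+\Gamma_N)$. All the terms in the binomial expansion of $(\mathrm{id}+\Gamma_N)^k(I)$ are positive, so its norm lies between the sum of their norms and $1/(k+1)$ times this sum. By \eqref{eq:mu}, it follows that
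\begin{equation}\label{eq:muN}
\mu(\cP)=1+\mu(\Gamma_N).
\end{equation}

Assume now that $\sum_iP_i\leq t$, so that $-1\leq N\leq t-1$. The operator $N':=-N/(t-1)$ satisfies $-1\leq N'\leq t^*-1$ and $\Delta(N')=0$. Thus $J':=(I+N')^{1/2}$ defines a family $\cP'$ with $\sum_iP_i'\leq t^*$. By \eqref{eq:muN}, $\mu(\cP)-1=(t-1)^2(\mu(\cP')-1)$. Since $(t-1)(t^*-1)=1$, the roles of $t$ and $t^*$ can be interchanged, and we obtain
\begin{equation}\label{eq:Fsym}
F(t)-1=(t-1)^2\big(F(t^*)-1\big).
\end{equation}
Subtracting this from $t-1=(t-1)^2(t^*-1)$ gives the first assertion. In \eqref{eq:first} we have $t^*\geq r$, and so $F(t^*)=r$.
\end{proof}

We now turn to the last gap of $\Sigma_r$. For $\lambda\in[0,1]$, put $\Lambda:=r-(r-1)\lambda$ and let $m(\lambda)$ be the smaller root of
\begin{equation}\label{eq:p}
p(m):=m^2-(\lambda+\Lambda+\lambda\Lambda)m+2\lambda\Lambda.
\end{equation}

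\begin{theorem}[Exact rate]\label{th:exact}
Let $r\geq2$ and assume that $\lambda:=r(1-q)\in(0,1)$. Then
\begin{equation}
\rho_r(q)=1-\frac{m(\lambda)}r<q.
\end{equation}
Moreover, $e_k\leq C\rho_r(q)^k$, where $C$ depends only on $r$ and $q$. The rate $\rho_r(q)$ is attained by $r$ hyperplanes in $\mathbb R^r$ whose unit normals have pairwise inner products $1-\lambda$.
\end{theorem}

\begin{proof}
Write $m:=m(\lambda)$ and $\kappa:=1-\lambda$, so that $\Lambda=\lambda+r\kappa$. Since $p(\lambda)=\lambda\Lambda\kappa>0$ and $p(1)=-(r-1)\kappa^2<0$, we have $\lambda<m<1$. Put $\beta:=(r-m)/(2-m)\geq1$. The equation $p(m)=0$ can be written as $m\beta\kappa=\lambda(\Lambda-m)$. Therefore
\begin{equation}\label{eq:beta}
r\lambda-m\beta=(m-\lambda)\frac\lambda\kappa\qquad\text{and}\qquad\beta\geq\frac{\lambda(\Lambda-1)}\kappa=(r-1)\lambda.
\end{equation}

Let $\cP$ be a family with $\sum_iP_i\leq r-\lambda$, that is, $H\geq\lambda$. Let $J$ be the summation operator on the orthogonal sum of the ranges of the $Q_i$. Then $JJ^*=H$, $\Delta(J^*J)=I$ and
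\begin{equation}\label{eq:Psi}
\Psi(X):=rX-\Phi(X)=HX+XH-\sum_{i=1}^rQ_iXQ_i=HX+XH-J\Delta(J^*XJ)J^*.
\end{equation}
We are going to construct a positive invertible $X$ with $\Psi(X)\geq mX$.

The operator $K:=I-J^*H^{-1}J$ is the orthogonal projection onto $\ker J$, which is the space of linear relations among the ranges of the $Q_i$. Define
\[
K_0:=\Delta(K),\quad Z:=(\kappa+\lambda K_0)^{-1},\quad S:=JZJ^*,\quad X_0:=\lambda H^{-1}SH^{-1},\quad R:=I-\lambda H^{-1}.
\]
Then $0\leq K_0\leq I$ and $R\geq0$. The operator $Z$ is block diagonal, commutes with $K_0$ and satisfies $1\leq Z\leq1/\kappa$. We have $\Delta(J^*RJ)=I-\lambda(I-K_0)=Z^{-1}$ and $\Delta(K)\leq Z^{-1}$. Hence, by Fact~\ref{th:fact}~(i), $J^*RJ\leq rZ^{-1}$ and $K\leq rZ^{-1}$. Applying Fact \ref{th:fact} (ii) with $B=J^*R^{1/2}$ and with $B=K$, we obtain
\begin{equation}\label{eq:two}
RSR\leq rR\qquad\text{and}\qquad KZK\leq rK.
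\end{equation}
These two inequalities give, respectively,
\begin{align*}
HX_0+X_0H&=S+\lambda X_0-RSR\geq S+\lambda X_0-rR,\\
\Delta(J^*X_0J)&=\lambda\Delta\big((I-K)Z(I-K)\big)\leq\lambda(Z-2K_0Z+rK_0).
\end{align*}
Since $\kappa Z+\lambda K_0Z=I$ and $K_0Z\geq K_0$, it follows that
\begin{align}\nonumber
\Psi(X_0)&\geq\lambda X_0-rR+J(\kappa Z+2\lambda K_0Z-r\lambda K_0)J^*\\
&\geq\lambda X_0-rR+H-(r-1)\lambda JK_0J^*.\label{eq:PsiX0}
\end{align}
Directly from \eqref{eq:Psi}, we also have $\Psi(H^{-1})=2-H+JK_0J^*$ and $\Psi(I)=H$. Now set
\begin{equation}
X:=X_0+\beta H^{-1}+(\beta-1)I.
\end{equation}
When the three relations are combined, the terms containing $H$ cancel, while the coefficient of $JK_0J^*$ is nonnegative by \eqref{eq:beta}. Thus $\Psi(X)\geq\lambda X_0+r\lambda H^{-1}+2\beta-r$. Using $2\beta-r=m(\beta-1)$ and \eqref{eq:beta}, we arrive at
\begin{equation}\label{eq:final}
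\Psi(X)-mX\geq(m-\lambda)\Big(\frac\lambda\kappa H^{-1}-X_0\Big)\geq0,
\end{equation}
where the last inequality holds because $S\leq H/\kappa$. Hence $\Phi(X)\leq(r-m)X$. Since $\beta/r\leq X\leq1/\kappa+\beta/\lambda+\beta$, Lemma \ref{th:test} (i) yields $e_k\leq C(1-m/r)^k$.

Finally, consider the hyperplanes in the statement. The Gram matrix of their normals, and hence $H$, has the eigenvalues $\lambda$ and $\Lambda$. In particular, $\|\sum_iP_i\|=r-\lambda$, $K=0$ and $S=H/\kappa$. On the two eigenspaces of $H$ we have $R=0$ and $RS=(\Lambda-\lambda)/\kappa=r$, respectively. Thus \eqref{eq:two}, \eqref{eq:PsiX0} and \eqref{eq:final} are all equalities. By Lemma \ref{th:test} (i), $\mu(\cP)=r-m$.
\end{proof}

\begin{remark}
For $m_0:=2\lambda/(1+\lambda)<1$, we have $p(m_0)=m_0(m_0-\lambda)>0$, whereas $p(\lambda(2-\lambda))=-(r-2)\lambda^2\kappa^2$. Therefore
\begin{equation}
\frac{2\lambda}{1+\lambda}<m(\lambda)\leq\lambda(2-\lambda),
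\end{equation}
with equality only for $r=2$. So for $r\geq3$ the optimal rate lies strictly between the two bounds quoted in the Introduction. It also follows that $q^2\leq\rho\leq q^2+2r(1-q)^2$ whenever $q>1-\frac1r$. Thus, for fixed $r$ and $q\to1$, the root-mean-square error of the random method decays, to first order, at the rate of the simultaneous method, although each step uses one projection instead of $r$.
\end{remark}

In the other gaps the role of the equiangular hyperplanes is played by the family described in the next lemma. Its construction is given in the Appendix.

\begin{lemma}[Model family]\label{th:model}
Let $r\geq4$, $n\geq1$ and $\alpha_{n-1}<\lambda<\alpha_n$. Put $t:=r-\lambda$ and
\begin{equation}\label{eq:Theta}
\Theta:=\sum_{j=0}^{2n}\frac1{|\lambda-\alpha_j|}.
\end{equation}
There is a family $\cA=(A_1,\ldots,A_r)$ on some $\mathbb R^d$ with the following properties:
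\begin{enumerate}[(i)]
\item All the $A_i$ have the same rank $\ell$, where $2\ell\geq d$ and $d+r\ell(d-\ell)=d^2$.
\item $t-\sum_iA_i=\xi\xi^*$ for some nonzero $\xi\in\mathbb R^d$.
\item $tW-\Phi_\cA(W)=I$ for a positive definite matrix $W$ with $\|W\|=\Theta$ and $\tr W\geq\frac23d\Theta$.
\end{enumerate}
\end{lemma}

We use $\cA$ twice. It is an example of slow convergence, and its tensor product with an arbitrary family $\cP$ produces an operator to which Lemma \ref{th:test} (i) applies.

\begin{theorem}[Gain in the gaps]\label{th:gaps}
Let $r$, $n$, $\lambda$, $t$ and $\Theta$ be as in Lemma \ref{th:model}. Then
\begin{equation}\label{eq:gaps}
\frac1{2\Theta}\leq g(t)=(t-1)^2g(t^*)\leq\frac3{2\Theta}.
\end{equation}
As $t$ runs through the gap $(r-\alpha_n,r-\alpha_{n-1})$, the point $t^*$ runs through the gap $(\alpha_{n+1},\alpha_{n+2})$.
\end{theorem}

\begin{proof}
The equality in \eqref{eq:gaps} is Lemma \ref{th:reflection}, and the last assertion follows from $(r-\alpha_j)^*=(r/\alpha_{j+1})^*=\alpha_{j+2}$. By Lemma \ref{th:model} (iii), $\Phi_\cA(W)\leq(t-1/\Theta)W$. Lemma \ref{th:test} now shows that the smallest eigenvalue $\varepsilon:=t-\mu(\cA)$ of $t-\Phi_\cA$ is positive. Evaluating the Rayleigh quotient at $W$, we get
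\[
g(t)\leq\varepsilon\leq\frac{\tr W}{\tr W^2}\leq\frac d{\tr W}\leq\frac3{2\Theta}.
\]

For the lower bound, let $\cP$ be a family on $\cH$ with $\sum_iP_i\leq t$, and consider the operator
\begin{equation}
L_\cP:=t-\sum_{i=1}^rP_i\otimes A_i\qquad\text{on }\cH\otimes\mathbb R^d.
\end{equation}
We identify $\cH\otimes\mathbb R^d$ with the space of linear maps $\psi\colon\mathbb R^d\to\cH$ with the trace inner product, so that $(P_i\otimes A_i)\psi=P_i\psi A_i$. In particular, $L_\cA=t-\Phi_\cA\geq\varepsilon$. We denote the partial trace over $\mathbb R^d$ by $\Tr$.

\smallskip
\textit{Step 1. The operator $L_\cP$ is positive and invertible, and $X_\cP:=\Tr L_\cP^{-1}$ satisfies $\|X_\cP\|\leq2\|X_\cA\|$.}

For a family $\cB$ on a finite dimensional space $\mathcal K$ and a linear map $\psi\colon\mathcal K\to\cH$, put
\[
\cE_{\cP,\cB}(\psi):=t\tr(\psi^*\psi)-\sum_{i=1}^r\tr(\psi^*P_i\psi B_i).
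\]
We pass from $\psi$ to its modulus $Z:=(\psi^*\psi)^{1/2}$, in the spirit of the inequality of Araki and Yamagami \cite{AY}. Write $\psi=VZ$, where $V$ is a partial isometry, and let $C_i:=V^*P_iV$. Then $0\leq C_i\leq I$ and $\sum_iC_i\leq t$. Since $\tr\big[(Z^{1/2}(C_i-B_i)Z^{1/2})^2\big]\geq0$, we have
\[
2\tr(ZC_iZB_i)\leq\tr(ZC_iZC_i)+\tr(ZB_iZB_i)\leq\tr(ZC_iZ)+\tr(ZB_iZB_i).
\]
Summation over $i$ leads to
\begin{equation}\label{eq:modulus}
\cE_{\cP,\cB}(\psi)\geq\tfrac12\cE_{\cB,\cB}(Z).
\end{equation}
For $\cB=\cA$, this shows that $L_\cP\geq\varepsilon/2$.

Next, let $\cB$ be the direct sum of $d$ copies of $\cA$, acting on $\mathcal K:=(\mathbb R^d)^d$. Let $f_1,\ldots,f_d$ be the standard basis of $\mathbb R^d$ and let $\omega:=(f_1,\ldots,f_d)\in\mathcal K$. For $\psi=(\psi_1,\ldots,\psi_d)\colon\mathcal K\to\cH$ and $x\in\cH$, we have $\cE_{\cP,\cB}(\psi)=\sum_j\langle L_\cP\psi_j,\psi_j\rangle$ and $\langle\psi\omega,x\rangle=\sum_j\langle\psi_j,x\otimes f_j\rangle$. By the Cauchy--Schwarz inequality and its equality case,
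\[
\sup_{\psi\neq0}\frac{\langle\psi\omega,x\rangle^2}{\cE_{\cP,\cB}(\psi)}=\sum_{j=1}^d\langle L_\cP^{-1}(x\otimes f_j),x\otimes f_j\rangle=\langle X_\cP x,x\rangle.
\]
Hence $\|X_\cP\|=\sup_{\psi\neq0}\|\psi\omega\|^2/\cE_{\cP,\cB}(\psi)$. This formula also applies to $\cB$ in place of $\cP$. Since $\|\psi\omega\|=\|Z\omega\|$, inequality \eqref{eq:modulus} gives $\|X_\cP\|\leq2\|X_\cB\|=2\|X_\cA\|$.

\smallskip
\textit{Step 2. With $\gamma:=2\ell-d\geq0$ and $\sigma:=2d-1-r\ell+\gamma t$, we have}
\begin{equation}\label{eq:super}
(t-\Phi_\cP)(X_\cP+\gamma I)\geq\sigma I,
\end{equation}
\textit{and equality holds for $\cP=\cA$.}

Write $Y:=L_\cP^{-1}$, $X:=X_\cP$, $E_i:=P_i\otimes(I-A_i)$ and $E_i':=Q_i\otimes A_i$. By Lemma \ref{th:model} (ii), $L_\cP$ has two decompositions into positive summands:
\begin{equation}\label{eq:dec}
L_\cP=\Big(t-\sum_{i=1}^rP_i\Big)\otimes I+\sum_{i=1}^rE_i=I\otimes\xi\xi^*+\sum_{i=1}^rE_i'.
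\end{equation}
Since $E_i$ and $E_i'$ are orthogonal projections, Fact \ref{th:fact} (ii) implies that
\begin{equation}\label{eq:three}
E_iYE_i\leq E_i,\qquad E_i'YE_i'\leq E_i',\qquad Y_\xi:=(I\otimes\xi)^*Y(I\otimes\xi)\leq I.
\end{equation}
If $\cP=\cA$, then in each decomposition in \eqref{eq:dec} the ranks of the summands add up to $d+r\ell(d-\ell)=d^2$. Writing the summands as $G_jG_j^*$ with injective $G_j$, we obtain a square matrix $G=(G_0,\ldots,G_r)$ with $GG^*=L_\cA$. Hence $G^*YG=I$, and all the inequalities in \eqref{eq:three} are equalities in this case.

The operators $X_i:=\Tr((I\otimes A_i)Y)$ are self-adjoint. From Lemma \ref{th:model} (ii) and from $\Tr(L_\cP Y)=dI$ we get, respectively,
\[
\sum_{i=1}^rX_i=tX-Y_\xi\qquad\text{and}\qquad\sum_{i=1}^rP_iX_i=\sum_{i=1}^rX_iP_i=tX-d.
\]
Consequently,
\begin{align*}
\sum_{i=1}^r\Tr(E_iYE_i+E_i'YE_i')&=\sum_{i=1}^r\big(P_i(X-X_i)P_i+Q_iX_iQ_i\big)\\
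&=\Phi_\cP(X)+\sum_{i=1}^r(X_i-P_iX_i-X_iP_i)\\
&=\Phi_\cP(X)-tX+2d-Y_\xi.
\end{align*}
By \eqref{eq:three}, the left-hand side is at most $\sum_i((d-\ell)P_i+\ell Q_i)=r\ell-\gamma\sum_iP_i$, and $Y_\xi\leq I$. Thus
\[
tX-\Phi_\cP(X)\geq2d-1-r\ell+\gamma\sum_{i=1}^rP_i,
\]
with equality for $\cP=\cA$. Adding $(t-\Phi_\cP)(\gamma I)=\gamma t-\gamma\sum_iP_i$ gives \eqref{eq:super}.

\smallskip
\textit{Step 3. Conclusion.} Since $t-\Phi_\cA$ is injective, the equality case of \eqref{eq:super} shows that $X_\cA+\gamma I=\sigma W$. Therefore $\sigma>0$ and $\|X_\cA\|+\gamma=\sigma\Theta$. By Step 1, the positive invertible operator $U:=(X_\cP+\gamma I)/\sigma$ satisfies $U\leq2\Theta$. Using \eqref{eq:super}, we obtain
\[
\Phi_\cP(U)\leq tU-I\leq\Big(t-\frac1{2\Theta}\Big)U.
\]
By Lemma \ref{th:test} (i), $\mu(\cP)\leq t-1/(2\Theta)$. Since $\cP$ was arbitrary, $g(t)\geq1/(2\Theta)$.
\end{proof}

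We are now in a position to answer the question posed in the Introduction.

\begin{theorem}[Dichotomy for the mean-square rate]\label{th:dich}
Let $r\geq2$ and $q\in[\frac1r,1]$. There are two mutually exclusive possibilities:
\begin{enumerate}[(i)]
\item $rq\in\Sigma_r$. Then $\rho_r(q)=q$, and there are subspaces satisfying \eqref{eq:q} for which $e_k=q^k$ for all $k$.
\item $rq\notin\Sigma_r$. Then $\rho_r(q)<q$. Moreover, for each $\nu\in(\rho_r(q),q)$, there is a constant $C$, depending only on $r$, $q$ and $\nu$, such that
\begin{equation}\label{eq:uniform}
\mathbb E\|x_k-P_M(x)\|^2\leq C\nu^k\|x\|^2
\end{equation}
for all subspaces satisfying \eqref{eq:q}, all $x\in\cH$ and all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $t:=rq$. If $t=r$, then $e_k=1$ because $q^{2k}\leq e_k\leq q^k$. Such subspaces are obtained as a direct sum of equiangular lines with $c\to1$. If $t<r$ belongs to $\Sigma_r$, take a family with $\sum_iP_i=t$. Its ranges have trivial intersection and $\Phi^k(I)=t^kI$, so (i) follows from \eqref{eq:ekPhi}.

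Assume now that $t\notin\Sigma_r$. The gain is positive on $(1,\frac r{r-1})$ by \eqref{eq:first}, and on $(r-1,r)$ by Theorem~\ref{th:exact}. For $r=2$ there is no other gap. For $r=3$ the only other gap is $(\frac32,2)$, which is the image of $(2,3)$ under $t\mapsto t^*$, so Lemma \ref{th:reflection} applies. For $r\geq4$, we have $\alpha_1=1$ and $\alpha_2=\frac r{r-1}$, so by Theorem \ref{th:KRS} all the other gaps are covered by Theorem \ref{th:gaps}. Hence $\rho_r(q)<q$ by \eqref{eq:rhoF}.

To prove \eqref{eq:uniform}, choose for each $k$ a family with $\sum_iP_i\leq t$ for which $\|\Phi^k(I)\|$ is at least half of its supremum over all such families. Let $\cP_\infty$ be the direct sum of the chosen families. Then $e_k\leq2r^{-k}\|\Phi_{\cP_\infty}^k(I)\|$ for all subspaces satisfying \eqref{eq:q}, while $\mu(\cP_\infty)\leq F(t)<r\nu$.
\end{proof}

\begin{example}[Example \ref{ex:lines} revisited]
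For three subspaces with Friedrichs number $c$, we have $3q=1+2c$. Formulas \eqref{eq:first} and \eqref{eq:Fsym}, together with Theorems \ref{th:exact} and \ref{th:dich}, give
\begin{equation}
3\rho_3(q)=\begin{cases}
1+8c^2,&0\leq c\leq\frac14,\\[2pt]
1+4c^2\big(2-m(2-\frac1{2c})\big),&\frac14\leq c\leq\frac12,\\[2pt]
3-m(2-2c),&\frac12\leq c\leq1.
\end{cases}
\end{equation}
This equals $1+2c$ only for $c\in\{0,\frac14,\frac12,1\}$. For four subspaces, $\alpha_j=2-\frac2{j+1}$, and the rate $q$ is optimal precisely for the Friedrichs numbers $1$, $\frac13$ and $\frac13\pm\frac2{3j}$, $j=2,3,\ldots$. For five or more subspaces, the corresponding set contains an interval.
\end{example}

\begin{corollary}[Affine subspaces]\label{th:affine}
Let $V_1,\ldots,V_r\subseteq\cH$ be closed affine subspaces, not all equal, with $V:=\bigcap_iV_i\neq\emptyset$. Define $q$ by \eqref{eq:q} with $M_i:=V_i-V_i$, and define $x_k$ by \eqref{eq:random} with $V_i$ in place of $M_i$. If $rq\notin\Sigma_r$, then there are $\nu<q$ and $C$, depending only on $r$ and $q$, such that
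\begin{equation}
\mathbb E\|x_k-P_V(x)\|^2\leq C\nu^k\|x-P_V(x)\|^2
\end{equation}
for all $x$ and $k$. For $1-\frac1r<q<1$, the smallest such $\nu$ is $1-m(r-rq)/r$.
\end{corollary}

\begin{proof}
Put $v:=P_V(x)$. Then $V_i=M_i+v$, and $x_k-v$ is the sequence \eqref{eq:random} for the subspaces $M_i$ with the starting point $x-v\in M^\perp$. It remains to apply Theorems \ref{th:exact} and \ref{th:dich}.
\end{proof}

\section*{Appendix}
Here we prove Lemma \ref{th:model}. The building blocks come from alternating the two reflections of \cite{KRS}, which are known in frame theory as the Naimark and the spatial complement. We join consecutive blocks so that the sum of the resulting projections is scalar except on a single line.

\begin{proof}[Proof of Lemma \ref{th:model}]
\textit{Dimensions and weights.} Write $\sqrt r=2\cosh\theta$ and $s_j:=\sinh(j\theta)/\sinh\theta$, where $s_j:=j$ if $r=4$. Then
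\begin{equation}\label{eq:s}
s_{j-1}+s_{j+1}=\sqrt r\,s_j\qquad\text{and}\qquad s_as_b-s_{a-h}s_{b-h}=s_hs_{a+b-h}.
\end{equation}
By induction, $\alpha_j=\sqrt r\,s_j/s_{j+1}$ and $r-\alpha_j=\sqrt r\,s_{j+2}/s_{j+1}$. Put
\[
d_j:=s_{2j+1}=s_{j+1}^2-s_j^2,\qquad b_j:=d_j+d_{j+1}=\sqrt r\,s_{2j+2}=\sqrt r\,(s_{j+1}s_{j+2}-s_js_{j+1}).
\]
Then $d_0=1$, $b_0=r$ and $b_j+b_{j+1}=rd_{j+1}$. Let $d:=\sum_{j=0}^nd_j=s_{n+1}^2$ and $D_j:=\sum_{h=j+1}^nd_h$. Telescoping and using \eqref{eq:s}, we find that, for $0\leq j<n$,
\begin{equation}\label{eq:sums}
D_j=s_{n-j}s_{n+j+2},\quad\sum_{h=j}^{n-1}b_h=\alpha_{n+j+1}D_j,\quad\sum_{h=j+1}^{n-1}b_h=\alpha_{n-j-1}D_j,\quad\sum_{h=0}^{n-1}b_h=\alpha_nd.
\end{equation}
For $0\leq j<n$, define the positive numbers
\[
u_j:=(\lambda-\alpha_{n-j-1})D_j\qquad\text{and}\qquad w_j:=(\alpha_{n+j+1}-\lambda)D_j,
\]
and put $u_{-1}:=w_n:=0$. By \eqref{eq:sums},
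\begin{equation}\label{eq:uw}
u_j+w_j=b_j\quad(0\leq j<n),\qquad u_{j-1}+w_j-\lambda d_j=\begin{cases}(\alpha_n-\lambda)d,&j=0,\\0,&1\leq j\leq n.\end{cases}
\end{equation}

\textit{Building blocks.} For $j\geq0$ and $1\leq i\leq r$, we construct matrices $U_{j,i}$ and $U_{j,i}'$, with $d_j$ and $d_{j+1}$ rows, respectively, and with $b_j/r$ orthonormal columns each, such that
\begin{equation}\label{eq:U}
\sum_iU_{j,i}U_{j,i}^*=\frac{b_j}{d_j},\qquad\sum_iU_{j,i}'U_{j,i}'^*=\frac{b_j}{d_{j+1}},\qquad\sum_iU_{j,i}'U_{j,i}^*=0,\qquad U_{j+1,i}^*U_{j,i}'=0.
\end{equation}
Start with the $1\times1$ matrices $U_{0,i}:=1$. Suppose that the $U_{j,i}$ have been found and satisfy the first identity. Then $\sqrt{d_j/b_j}\,(U_{j,1},\ldots,U_{j,r})$ has orthonormal rows. Complete it to an orthogonal matrix of order $b_j$, and write the $d_{j+1}$ added rows as $\sqrt{d_{j+1}/b_j}\,(U_{j,1}',\ldots,U_{j,r}')$. The orthonormality of the rows gives the second and third identities. That of the columns gives $d_j+d_{j+1}U_{j,i}'^*U_{j,i}'=b_j$, so $U_{j,i}'$ has orthonormal columns. Now complete $U_{j,i}'$ to an orthogonal matrix $(U_{j,i}',U_{j+1,i})$. Then the fourth identity holds, $U_{j+1,i}$ has $d_{j+1}-b_j/r=b_{j+1}/r$ columns, and
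\[
\sum_iU_{j+1,i}U_{j+1,i}^*=r-\frac{b_j}{d_{j+1}}=\frac{b_{j+1}}{d_{j+1}}.
\]
This closes the induction, which also shows that all the dimensions are integers.

\smallskip
\textit{Properties (i) and (ii).} Let $\mathbb R^d=\bigoplus_{j=0}^n\mathbb R^{d_j}$ and let $I_j$ be the projection onto the $j$-th summand. We regard $U_{j,i}$ and $U_{j,i}'$ as maps into the $j$-th and the $(j+1)$-th summand, and define
\[
G_{j,i}:=\sqrt{\frac{w_j}{b_j}}\,U_{j,i}+\sqrt{\frac{u_j}{b_j}}\,U_{j,i}',\qquad Q_i:=\sum_{j=0}^{n-1}G_{j,i}G_{j,i}^*,\qquad A_i:=I-Q_i.
\]
For fixed $i$, the ranges of all the $U_{j,i}$ and $U_{j,i}'$ are mutually orthogonal. Hence the $G_{j,i}$ are isometries with orthogonal ranges, and $Q_i$ is an orthogonal projection of rank $\sum_{j<n}b_j/r=\alpha_nd/r$. Thus $\ell=(r-\alpha_n)d/r\geq d/2$ and
\[
r\ell(d-\ell)=\frac{\alpha_n(r-\alpha_n)}rd^2=s_ns_{n+2}\,d=(d-1)d,
\]
which proves (i). By \eqref{eq:U},
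\begin{equation}\label{eq:G}
\sum_{i=1}^rG_{j,i}G_{j,i}^*=\frac{w_j}{d_j}I_j+\frac{u_j}{d_{j+1}}I_{j+1}.
\end{equation}
In view of \eqref{eq:uw}, we get $H=\sum_j\frac{u_{j-1}+w_j}{d_j}I_j=\lambda+(\alpha_n-\lambda)d\,I_0$. Since $t-\sum_iA_i=H-\lambda$ and $I_0$ has rank one, (ii) follows.

\smallskip
\textit{Property (iii).} Define $W:=\sum_{j=0}^na_jI_j$, where
\[
a_0:=\frac1{\alpha_n-\lambda},\qquad a_{j+1}-a_j:=\delta_j:=\frac{D_j}{u_j}+\frac{D_j}{w_j}=\frac1{\lambda-\alpha_{n-j-1}}+\frac1{\alpha_{n+j+1}-\lambda}.
\]
Then $W$ is positive definite and $\|W\|=a_n=\Theta$. We have $Q_iWQ_i=\sum_jy_jG_{j,i}G_{j,i}^*$, where $y_j:=(w_ja_j+u_ja_{j+1})/b_j$. Moreover,
\begin{equation}\label{eq:flux}
w_j(y_j-a_j)=u_j(a_{j+1}-y_j)=\frac{u_jw_j}{b_j}\delta_j=D_j.
\end{equation}
By \eqref{eq:Psi} and \eqref{eq:G}, the operator $tW-\Phi_\cA(W)=(2H-\lambda)W-\sum_iQ_iWQ_i$ acts on the $j$-th summand as the scalar
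\[
\frac1{d_j}\Big[(u_{j-1}+w_j-\lambda d_j)a_j+u_{j-1}(a_j-y_{j-1})-w_j(y_j-a_j)\Big],
\]
where the terms containing $u_{-1}$ or $w_n$ as a factor are omitted. By \eqref{eq:uw} and \eqref{eq:flux}, the bracket equals $d-D_0=d_0$ for $j=0$, and $D_{j-1}-D_j=d_j$ for $j\geq1$. Thus $tW-\Phi_\cA(W)=I$.

Finally, $s_j/j$ is nondecreasing, so $D_j/d=1-s_{j+1}^2/s_{n+1}^2\geq1-(j+1)^2/(n+1)^2$. Therefore
\[
\frac1n\sum_{j=0}^{n-1}D_j\geq\Big(1-\frac{2n+1}{6(n+1)}\Big)d\geq\frac23d.
\]
Both $D_j$ and $\delta_j$ decrease with $j$, and Chebyshev's sum inequality yields
\[
\tr W=da_0+\sum_{j=0}^{n-1}D_j\delta_j\geq da_0+\frac23d\sum_{j=0}^{n-1}\delta_j\geq\frac23d\Theta.\qedhere
\]
\end{proof}

\small
\begin{thebibliography}{99}
\bibitem{AWL} A. Agaskar, C. Wang and Y. M. Lu, \textit{Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities}, in Proc. IEEE Global Conference on Signal and Information Processing, 2014.

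\bibitem{AY} H. Araki and S. Yamagami, \textit{An inequality for Hilbert--Schmidt norm}, Comm. Math. Phys., 81 (1981), pp. 89--96.

\bibitem{BGM} C. Badea, S. Grivaux and V. M\"uller, \textit{The rate of convergence in the method of alternating projections}, St. Petersburg Math. J., 23 (2012), pp. 413--434.

\bibitem{EB} A. Entezari and A. Banerjee, preprint on asymptotic rates of randomized iterative methods and noncommutative Perron--Frobenius theory, 2025 (cited from memory).

\bibitem{Feshchenko} I. Feshchenko, \textit{On the optimal error bound for the first step in the method of cyclic alternating projections}, arXiv:1908.00531.

\bibitem{GR} R. M. Gower and P. Richt\'arik, \textit{Randomized iterative methods for linear systems}, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1660--1690.

\bibitem{KLY} D. Kim, J. Lee and C. Yun, \textit{Provable benefit of random permutations over uniform sampling in stochastic coordinate descent}, in Proc. 42nd International Conference on Machine Learning, PMLR 267, 2025; arXiv:2505.23152.

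\bibitem{KRS} S. A. Kruglyak, V. I. Rabanovich and Yu. S. Samo\u{\i}lenko, \textit{On sums of projections}, Funct. Anal. Appl., 36 (2002), pp. 182--195.

\bibitem{LW} C.-P. Lee and S. J. Wright, \textit{Random permutations fix a worst case for cyclic coordinate descent}, IMA J. Numer. Anal., 39 (2019), pp. 1246--1275.

\bibitem{LX} Z. Lu and L. Xiao, \textit{On the complexity analysis of randomized block-coordinate descent methods}, Math. Program., 152 (2015), pp. 615--642.

\bibitem{Nesterov} Yu. Nesterov, \textit{Efficiency of coordinate descent methods on huge-scale optimization problems}, SIAM J. Optim., 22 (2012), pp. 341--362.

\bibitem{RZ} S. Reich and R. Zalas, \textit{The optimal error bound for the method of simultaneous projections}, J. Approx. Theory, 223 (2017), pp. 96--107.

\bibitem{SV} T. Strohmer and R. Vershynin, \textit{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl., 15 (2009), pp. 262--278.
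\end{thebibliography}

\end{document}
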